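# PURE EQUILIBRIA IN UNCAPACITATED ELECTRICITY SPOT MARKETS WITH QUADRATIC LOSSES: GENERAL NETWORKS AND AN EXACT CRITERION FOR TWO ISLANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-leader-follower spot market with quadratic bids, quadratic transmission losses and no capacity constraints. The demand is inelastic and strictly feasible, no energy is offered for free, and at most one producer per node may bid linearly. Aussel, Correa and Marechal obtained a pure equilibrium for two islands whose two linear producers are always dispatched and bid less than three times their costs. We show that capping all bids at three times the true costs yields a pure equilibrium on every connected network, with no assumption on the dispatch. On every network with at least two nodes, any larger factor fails for some demands. We also give conditions on the demands under which the caps can be arbitrary. For two islands we determine, for each cap factor, exactly which demands guarantee an equilibrium. With arbitrary caps, existence for all costs and bid ranges holds if and only if, for each island, the product of its demand and the loss coefficient lies outside $(1/2,\,39/64)$.

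## 1. Introduction

In a liberalized electricity market, producers submit bids to an Independent System Operator (ISO), who selects the cheapest dispatch. Since each producer anticipates this selection, the market is a multi-leader-follower game. Profits in such a game need not be quasiconcave, and pure equilibria may fail to exist; see Hu–Ralph [9] and Tang–Jain [14]. Existence is known in some other formulations, for instance when the ISO moves simultaneously with the producers [12]. For Cournot competition on networks we refer to [5].

Quadratic transmission losses were studied by Escobar–Jofré [6], who obtained equilibria in mixed strategies and solved a symmetric example with two nodes. Stationarity conditions were derived by Henrion–Outrata–Surowiec [8] and Aussel–Červinka–Marechal [1]. Recently, Brotcorne–Guillot–Jofré–Vera [3] proved uniqueness results for the ISO's response under pollution constraints and searched for equilibria numerically.

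The closest existence result for pure equilibria is that of Aussel–Correa–Marechal [2, Corollary 1]. It concerns two islands, and bids act on the linear coefficient only. Each island has one linear producer, whose bids lie between his cost and three times his cost, and who is assumed to be dispatched *for every bid profile*.

Our purpose is to remove these restrictions and to find where existence stops. We work without capacity constraints and under the assumptions $(\mathcal H)$ of Section 2: a strictly feasible nonzero demand, no free energy, and at most one linear bidder per node. The network is any connected graph, and both bid coefficients are strategic. Theorem 4.3 gives a pure equilibrium as soon as each producer is in one of the following situations:

* his bids are at most three times his true costs;
* the demand at his node is large compared with what the adjacent lines can deliver;
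* the demands are small in terms of effective resistances;
* he is always a price taker.

This contains the result of [2]. Theorem 4.4 shows that the constants in the first two conditions are optimal on every network with at least two nodes. For two islands the two theorems match and give a necessary and sufficient condition for guaranteed existence. The demands for which existence can fail form an explicit window, which opens when the cap factor exceeds 3.

Section 2 describes the model. In Section 3 we study the ISO's problem and estimate the curvature of the residual demand. Section 4 treats existence and nonexistence on general networks, and Section 5 is devoted to the two islands market.

## 2. Spot market: model and assumptions

The network is a finite connected simple graph $(\mathcal N,\mathcal L)$. A node may carry several producers or none. It therefore plays the role of an island of [2], inside which losses are neglected.

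* $D_x\ge0$ is the demand at node $x$.
* $L_{xy}>0$ is the loss coefficient of the line $xy$. We set $k_{xy}=1/L_{xy}$ and $K_x=\sum_{y\sim x}k_{xy}$.
* $A_iq+B_iq^2$, with $A_i,B_i\ge0$, is the true cost of producer $i$.
* $a_iq+b_iq^2$ is his bid, with $(a_i,b_i)$ in the box $[\underline A_i,\overline A_i]\times[\underline B_i,\overline B_i]\subset\mathbb R_+^2$.

### A – The ISO's problem

The ISO chooses productions $q_i\ge0$ and signed flows $t_{xy}=-t_{yx}$. Writing $g_x$ for the total production at $x$, it solves

$$
\min_{q,t}\ \sum_i (a_iq_i+b_iq_i^2)\quad\text{s.t.}\quad g_x-\sum_{y\sim x}\Big(t_{xy}+\frac{L_{xy}}2t_{xy}^2\Big)\ge D_x,\quad x\in\mathcal N. \tag{1}
$$

A signed flow replaces the two opposite lines of [2], at most one of which is used at the optimum. Note that $K_x/2$ is the largest net amount that the lines can deliver to $x$.

### B – The producer's problem

Given the other bids, producer $i$ maximizes over his box the profit

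$$\pi_i=(a_i+2b_iq_i)q_i-A_iq_i-B_iq_i^2,$$

where $q$ solves (1). An *equilibrium* is a pure Nash equilibrium of this game. By a *market* we always mean one with finitely many producers that satisfies the following assumptions $(\mathcal H)$.

$(\mathcal H_1)$ The total demand is positive, and some $(q,t)$ satisfies all the inequalities in (1) strictly.

$(\mathcal H_2)$ $\underline A_i+\underline B_i>0$ for every $i$.

$(\mathcal H_3)$ At each node, at most one producer has $\underline B_i=0$.

Strict feasibility is automatic when every node carries a producer, as in [2].

Producer $i$ has *markup bound* $\kappa\in[1,\infty)$ if $\overline A_i\le\kappa A_i$ and $\overline B_i\le\kappa B_i$. By convention, every producer has markup bound $\infty$. A market has markup bound $\kappa$ if all its producers do. Throughout, we write

$$\ell=1-1/\kappa .$$

## 3. Analysis of the ISO's problem

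### 3.1. Uniqueness and stability

We need to replace the bids in (1) by more general offers $\varphi_i(q_i)$. A family of offers is *admissible* if:

* each $\varphi_i$ is convex and $C^1$ on $[0,\infty)$, with $\varphi_i(0)=0$ and $\varphi_i'>0$ on $(0,\infty)$;
* at each node, at most one offer is not strictly convex.

Every bid profile is admissible. The next lemma adapts known arguments; compare [2, Propositions 2, 4 and 5] and [3, Section 3].

**Lemma 3.1.** *For admissible offers, (1) has a unique solution. It is characterized by the existence of prices $\lambda_x>0$ such that $\varphi_i'(q_i)\ge\lambda_x$ for each producer $i$ at $x$, with equality if $q_i>0$, and*

$$
t_{xy}=k_{xy}\frac{\lambda_y-\lambda_x}{\lambda_x+\lambda_y},\qquad
g_x=D_x+\frac12\sum_{y\sim x}k_{xy}\Big(\frac{4\lambda_y^2}{(\lambda_x+\lambda_y)^2}-1\Big). \tag{2}
$$

*If admissible families converge pointwise to an admissible family, then their solutions converge to its solution.*

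*Proof.* Summing the constraints gives $\sum_eL_et_e^2\le\sum_iq_i$. Moreover $\varphi_i(q)\ge q\varphi_i(1)$ for $q\ge1$. Hence a solution exists.

By $(\mathcal H_1)$, the Karush–Kuhn–Tucker conditions are necessary and sufficient. With multipliers $\lambda_x\ge0$, the condition on a line reads

$$\lambda_x(1+L_{xy}t_{xy})=\lambda_y(1-L_{xy}t_{xy}).$$

Suppose that $Z=\{x:\lambda_x=0\}$ is nonempty. Nothing is produced in $Z$, and each line leaving $Z$ carries the outward flow $k_{xy}>0$. Summing the constraints over $Z$ gives a contradiction: by connectedness if $Z\ne\mathcal N$, and because the total demand is positive if $Z=\mathcal N$. Thus all prices are positive, all constraints are active, and (2) follows.

Every solution minimizes the same Lagrangian. It is strictly convex in $t$ and in all productions except possibly one per node, and that one is determined by (2). This proves uniqueness.

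Finally, monotone functions that converge pointwise to a continuous limit converge locally uniformly. The first two estimates of the proof bound the solutions uniformly, and each cluster point solves the limit problem. ∎

In particular, the profits are continuous functions of the bids.

### 3.2. Reformulation and curvature of the residual demand

An offer $\varphi$ is *regular* if $\varphi(0)=\varphi'(0)=0$ and $\varphi'$ is smooth, concave and unbounded, with $\varphi''>0$. The supply function $(\varphi')^{-1}$ is then smooth and convex, vanishes at $0$ and has a positive derivative.

In this subsection we fix a producer $i$ at a node $o$. We assume that he has at least one rival and that all his rivals make fixed regular offers. Let $S_x$ be the sum of the rivals' supply functions at $x$. As in Klemperer–Meyer [11], we regard $i$ as choosing a point on his residual demand curve.

For positive prices, define

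$$
c_{xy}=\frac{4k_{xy}\lambda_x^2\lambda_y^2}{(\lambda_x+\lambda_y)^3},\qquad s_x=\lambda_x^2S_x'(\lambda_x),
$$

$$
\mathcal E(\eta,\zeta)=\sum_{xy\in\mathcal L}c_{xy}(\eta_x-\eta_y)(\zeta_x-\zeta_y)+\sum_xs_x\eta_x\zeta_x .
$$

The form $\mathcal E$ is positive definite, because the network is connected and some $s_x$ is positive.

**Proposition 1.** *The price $\lambda=\lambda_o$ is a continuous nondecreasing function of $(a_i,b_i)$. On its range $I$, all prices and the production $q_i=R(\lambda)$ are smooth functions of $\lambda$. Set*

$$
\varepsilon_x=\frac{\lambda}{\lambda_x}\frac{d\lambda_x}{d\lambda},\qquad E=\mathcal E(\varepsilon,\varepsilon),\qquad
T=\sum_{xy\in\mathcal L}c_{xy}(\varepsilon_x-\varepsilon_y)^2\,\frac{\lambda_x\varepsilon_x+\lambda_y\varepsilon_y}{\lambda_x+\lambda_y}.
$$

*Then $0<\varepsilon_x\le1=\varepsilon_o$ for all $x$, and*

$$
\mathcal E(\varepsilon,\eta)=E\,\eta_o\quad\text{for all }\eta\in\mathbb R^{\mathcal N}, \tag{3}
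$$

$$
\lambda^2R'=-E,\qquad \lambda^3R''\le3T,\qquad 0\le T<E. \tag{4}
$$

*Proof.* Consider the dual function, whose network part also appears in [3],

$$
G=\sum_x\Big[\Big(D_x-\frac{K_x}2\Big)\lambda_x-\int_0^{\lambda_x}S_x\Big]+2\sum_{xy\in\mathcal L}k_{xy}\frac{\lambda_x\lambda_y}{\lambda_x+\lambda_y}.
$$

By (2), a dispatch satisfies $\partial_xG=0$ for $x\neq o$, and $\partial_oG=q_i$. For $X=\lambda_x(1+s\eta_x)$ and $Y=\lambda_y(1+s\eta_y)$ we have

$$
\frac{d^2}{ds^2}\,\frac{XY}{X+Y}=-\frac{2\lambda_x^2\lambda_y^2(\eta_x-\eta_y)^2}{(X+Y)^3}. \tag{5}
$$

So the second derivative of $G$ in the direction $(\lambda_x\eta_x)_x$ is $-\mathcal E(\eta,\eta)$, and the Hessian of $G$ is negative definite.

Given $\lambda_o$, the equations $\partial_xG=0$ $(x\ne o)$ therefore have at most one positive solution. By the implicit function theorem, this solution exists and is smooth on an open set containing $I$. On that set we put $R=\partial_oG$.

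Let $v=(d\lambda_x/d\lambda)_x$. The linear form $G''[v,\cdot]$ involves only the coordinate $o$. This gives (3) and $R'=G''[v,v]=-E/\lambda^2$. Since $v_o\equiv1$, we also have $G''[v,v']=0$, and hence $R''=G'''[v,v,v]$. Differentiating (5) once more yields

$$\lambda^3R''=3T-\sum_x\lambda_x^3S_x''(\lambda_x)\,\varepsilon_x^3 .$$

For $x\ne o$, (3) gives $(s_x+\sum_{y\sim x}c_{xy})\varepsilon_x=\sum_{y\sim x}c_{xy}\varepsilon_y$. The maximum principle and connectedness imply $0<\varepsilon_x\le1$. Since $S_x''\ge0$, we obtain $\lambda^3R''\le3T$. The last factor in each term of $T$ is smaller than $1$ when $\varepsilon_x\ne\varepsilon_y$, so $T<E$.

Each rival $j$ is dispatched, and the price at his node is $\varphi_j'(q_j)$. The flows determine all price ratios. Thus $\lambda$ is unique and, by Lemma 3.1, continuous in the bid. Hence $I$ is a compact interval, on which $R$ is strictly decreasing.

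Finally, suppose that bids $(a,b)\le(a',b')$ give prices $\lambda>\lambda'$. Then $q'>q\ge0$, so $\lambda'=a'+2b'q'\ge a+2bq\ge\lambda$, a contradiction. ∎

The profit of producer $i$ is therefore $\Pi(\lambda)=\lambda R-A_iR-B_iR^2$. We put

$$\rho=\lambda R/E .$$

**Lemma 3.2.** *Let $i$ have markup bound $\kappa$. Suppose that, at every interior point of $I$,*

$$
0<\rho\le\ell\quad\Longrightarrow\quad 3\rho T<2E. \tag{6}
$$

*Then $\Pi$ is quasiconcave on $I$. Condition (6) always holds if $\kappa\le3$.*

*Proof.* At an interior point we have $R>0$, and so $\lambda=a_i+2b_iR$ for some bid in the box. If $\Pi'=0$ there, then $\lambda-A_i-2B_iR=\rho\lambda$ by (4). The markup bound gives $0<\rho\le\ell$, and therefore

$$\Pi''=2R'+\rho\lambda R''-2B_i(R')^2\le\frac{3\rho T-2E}{\lambda^2}<0 .$$

Thus $\Pi$ has no interior local minimum, and it is quasiconcave. If $\kappa\le3$, then $\ell\le2/3$ and (6) follows from $T<E$. ∎

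## 4. The case of a general network

In the first two subsections we keep the setting of Subsection 3.2 and deduce (6) from conditions on the demands.

### 4.1. Heavily loaded nodes

For $\kappa\in(3,\infty]$, that is, for $\ell\in(2/3,1]$, define

$$
\theta_*=\max\Big\{\frac2{3\ell},\ \frac12+\frac1{2\ell(1+\ell)}\Big\},\qquad
W(\kappa)=(1-\theta_*)^2\big(6\ell(1+\ell)\theta_*^2-4\theta_*-2\big). \tag{7}
$$

We have $\theta_*<1$. The quadratic factor equals $2/3$ at $2/(3\ell)$ and increases afterwards, so $W(\kappa)>0$. For example,

$$
W(\kappa)=\frac2{27}\Big(\frac{\kappa-3}{\kappa-1}\Big)^2\quad\text{for }3<\kappa\le\frac{5+\sqrt{13}}2,\qquad\qquad W(\infty)=\frac7{64}.
$$

**Lemma 4.1.** *Let $\kappa\in(3,\infty]$ and put*

$$\beta=\max\Big\{0,\frac{2+2\ell-6\ell^2}{3\ell-2}\Big\},\qquad M=6\ell(1+\ell+\beta),\qquad N=4(1+\beta).$$

*Then, for all $\theta\in(0,1)$ and $\delta\in[0,1)$,*

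$$
(1-\theta)^2\Big[\theta\delta\big(M(1-\delta+\theta\delta^2)-N\big)-2\Big]<W(\kappa). \tag{8}
$$

*Proof.* Let $f(\theta)=(1-\theta)^2(M\theta^2-N\theta-2)$. We first check that $f(\theta_*)=W(\kappa)$ and $f'(\theta_*)=0$.

* If $\beta=0$, then $\theta_*=\frac12+\frac3M$ and $f'(\theta)=2\theta(1-\theta)(M+6-2M\theta)$.
* If $\beta>0$, then $\theta_*=\frac2{3\ell}$, $M\theta_*^2-N\theta_*-2=\frac23$ and $(1-\theta_*)(2M\theta_*-N)=\frac43$.

Both claims follow in each case. The quadratic $M\theta^2-N\theta-2$ has roots $\theta_-<0<\theta_+<\theta_*$. The cubic $f'$ vanishes in $(\theta_-,\theta_+)$, at $\theta_*$ and at $1$, and hence nowhere else. Therefore $\max_{[0,1]}f=W(\kappa)$.

Case 1: $\theta(1+\delta)\ge1$. Then $1-\delta+\theta\delta^2\le\theta$, so the left side of (8) is at most $(1-\theta)^2[\theta\delta(M\theta-N)-2]$. This is negative if $M\theta\le N$, and smaller than $f(\theta)$ otherwise.

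Case 2: $\theta<z:=1/(1+\delta)$. Then $\theta\delta\le1-z$ and $1-\delta+\theta\delta^2\le z$, so

$$\theta\delta\big(M(1-\delta+\theta\delta^2)-N\big)\le(1-z)(Mz-N)^+\le\frac{(M-N)^2}{4M}.$$

The difference $M-N$ equals $6\ell(1+\ell)-4$ if $\beta=0$, and $10\ell-6\ell^2$ if $\beta>0$. Thus $0<M-N\le8$. Since $N\ge4$, the last fraction is at most $4/3$, and the left side of (8) is negative. ∎

**Proposition 2.** *If $\kappa\in(3,\infty]$ and $D_o\ge(\frac12+W(\kappa))K_o$, then (6) holds.*

*Proof.* For $y\sim o$, put $\theta_y=\lambda/(\lambda+\lambda_y)$ and $\delta_y=1-\varepsilon_y\in[0,1)$. Then $c_{oy}=4\lambda k_{oy}\theta_y(1-\theta_y)^2$. Taking the indicator of $o$ in (3) gives

$$E=s_o+J,\qquad J:=\sum_{y\sim o}c_{oy}\delta_y .$$

Taking instead $\eta_o=0$ and $\eta_x=\varepsilon_x^2$ for $x\ne o$ gives

$$\sum_{xy\not\ni o}c_{xy}(\varepsilon_x-\varepsilon_y)^2(\varepsilon_x+\varepsilon_y)\le\sum_{y\sim o}c_{oy}\delta_y(1-\delta_y)^2 .$$

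The left side bounds the contribution to $T$ of the lines not incident to $o$. The line $oy$ contributes $c_{oy}\delta_y^2(1-(1-\theta_y)\delta_y)$. Hence

$$
T\le\sum_{y\sim o}c_{oy}\delta_y(1-\delta_y+\theta_y\delta_y^2). \tag{9}
$$

Suppose that $0<\rho\le\ell$ and $3\rho T\ge2E$. Then $o$ has a neighbour, and $J\le E\le3\ell T/2$. Since $S_o$ is convex and vanishes at $0$, we have $\lambda S_o(\lambda)\le s_o=E-J$. With the constants of Lemma 4.1,

$$\lambda\big(R+S_o(\lambda)\big)\le(1+\ell)E-J\le(1+\ell+\beta)E-(1+\beta)J\le\frac{MT-NJ}4 .$$

On the other hand, (2) gives

$$D_o-\frac{K_o}2=R+S_o(\lambda)-2\sum_{y\sim o}k_{oy}(1-\theta_y)^2 .$$

Combining these with (9) and (8), we obtain

$$D_o-\frac{K_o}2\le\sum_{y\sim o}k_{oy}(1-\theta_y)^2\Big[\theta_y\delta_y\big(M(1-\delta_y+\theta_y\delta_y^2)-N\big)-2\Big]<W(\kappa)K_o,$$

which contradicts the hypothesis. ∎

### 4.2. Lightly loaded networks

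Let $r(x,y)$ be the effective resistance between $x$ and $y$ when each line $e$ has resistance $L_e$. Let $d(x,y)$ be the effective resistance after the resistance of every line lying on a cycle has been doubled. In a radial network, both are the sum of the loss coefficients along the path from $x$ to $y$.

We use the following standard facts [13, Chapter 2].

* Effective resistance is monotone in the resistances, so $r\le d$. It is additive across a separating node.
* For every $h\in\mathbb R^{\mathcal N}$, $(h_w-h_z)^2\le r(w,z)\sum_{xy\in\mathcal L}k_{xy}(h_x-h_y)^2$.
* The potential $\eta$ of the unit current from $x$ to $x'$, normalized by $\eta_{x'}=0$, satisfies $0\le\eta_y\le r(x',y)$ for all $y$.

We call a node $w$ *light* if

$$
\sum_xd(w,x)D_x\le\frac12 . \tag{10}
$$

**Lemma 4.2.** *Suppose that every node carrying a producer is light. Then, for any admissible offers, the prices at the two ends of a line lying on a cycle differ by a factor of at most $2$.*

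*Proof.* Since $4\lambda_y^2/(\lambda_x+\lambda_y)^2\le\lambda_y/\lambda_x$ and $g_x\ge0$, (2) implies

$$\sum_{y\sim x}k_{xy}(\lambda_x-\lambda_y)\le2\lambda_xD_x\qquad(x\in\mathcal N).$$

Multiply these inequalities by the normalized potential $\eta$ of the unit current from a node $x$ to a node $x'$, and sum. This gives

$$
\lambda_x-\lambda_{x'}\le2\sum_y\eta_y\lambda_yD_y. \tag{11}
$$

Delete all bridges and let $C$ be the component containing the given line. For each node $y$, all paths from $y$ to $C$ enter $C$ at the same node $y^*$.

We may assume that the prices are not constant on $C$. Choose a cheapest node $z$ of $C$ that has a strictly more expensive neighbour in $C$. The set $\{y:y^*=z\}$ has positive net exports, so it contains a node $w$ carrying a producer. Let $V=\{y:y^*\ne z\}$ and

$$\alpha=2\sum_{y\in V}r(z,y^*)D_y,\qquad\alpha'=2\sum_{y\in V}r(y^*,y)D_y .$$

For $y\in V$ we have $d(w,y)\ge2r(z,y^*)+r(y^*,y)$. Thus $2\alpha+\alpha'\le1$ by (10).

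Let $m_C$ and $m_V$ be the largest prices on $C$ and on $V$. Apply (11) with $x\in C$ and $x'=z$. Here $\eta_y=\eta_{y^*}$, and we get $m_C-\lambda_z\le\alpha m_V$. Next apply (11) with $x\in V$ and $x'=x^*$. Here $\eta_y=0$ unless $y^*=x^*$, and we get $m_V-m_C\le\alpha'm_V$. Therefore

$$m_C\ge(1-\alpha')m_V\ge2\alpha m_V\ge2(m_C-\lambda_z),$$

that is, $m_C\le2\lambda_z$. ∎

**Proposition 3.** *Suppose that every node $w\ne o$ carrying a producer is light. If the network has a cycle, suppose also that $o$ is light. Then (6) holds with $\ell=1$.*

*Proof.* Since $T<E$, we may assume $2/3<\rho\le1$. Write $\tau_{xy}=(\lambda_x-\lambda_y)/(\lambda_x+\lambda_y)\in(-1,1)$.

Step 1: Reduction to paths. Orient each line $e=xy$ with $\Delta_e:=\varepsilon_x-\varepsilon_y>0$ from $x$ to $y$, and let it carry the current $c_e\Delta_e$. This flow is acyclic. By (3), the amount $E-s_o$ leaves $o$, and each node $w\ne o$ absorbs $s_w\varepsilon_w$.

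The flow thus decomposes into directed paths $P$, each going from $o$ to a node $w\ne o$ that carries a producer, with weights $\nu_P>0$ of sum at most $E$. In particular $c_e\Delta_e\le E$. The last factor in the definition of $T$ equals $(\varepsilon_x+\varepsilon_y+\tau_e\Delta_e)/2$, so telescoping along each path gives

$$T\le\frac12\sum_P\nu_P(1+Z_P),\qquad Z_P:=\sum_{e\in P}\tau_e\Delta_e^2 .$$

It suffices to prove that $\rho(1+Z_P)<4/3$ for each $P$. Fix a path $P$ with endpoint $w$, and note that $\sum_{e\in P}\Delta_e=1-\varepsilon_w<1$.

Step 2: A bound on the production. Let $f\in\mathbb R^{\mathcal N}$ satisfy $f_o=1$ and $f_w=0$, and put $h_x=\sqrt{\lambda_x}\,f_x$. As $w$ is light,

$$2\sum_xD_xh_x^2\le\sum_{xy\in\mathcal L}k_{xy}(h_x-h_y)^2 .$$

Multiply the second equation of (2) by $h_x^2$ and sum over $x$. Using this inequality together with $g_o\ge R$ and $g_x\ge0$, we obtain

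$$
\rho E=\lambda R\le\sum_{xy\in\mathcal L}c_{xy}\Big[\frac{f_x^2}{1+\tau_{xy}}+\frac{f_y^2}{1-\tau_{xy}}-\frac{2f_xf_y}{(1-\tau_{xy}^2)^{3/2}}\Big]. \tag{12}
$$

The bracket is nonpositive when $f_x=f_y$. It is also nonpositive when $(f_x,f_y)=(1,\frac12)$ and $\tau=\tau_{xy}\ge\frac13$, because its product with $1-\tau^2$ is then $\frac{5-3\tau}4-(1-\tau^2)^{-1/2}$.

Step 3: Steep lines. Call a line $e\in P$ *steep* if $\tau_e>1/3$. The prices at its ends differ by a factor larger than $2$, so it is a bridge. This follows from Lemma 4.2 if the network has a cycle, and is trivial otherwise.

If $P$ has no steep line, then $Z_P<1/3$ and we are done. Otherwise, let $e$ be the first steep line, and write $\tau=\tau_e$, $\Delta=\Delta_e$ and $u=\rho\Delta>0$. Apply (12) with $f=0$ beyond the bridge $e$ and $f=1$ elsewhere. We get $\rho E\le c_e/(1+\tau)$, and hence

$$
u(1+\tau)\le1. \tag{13}
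$$

For a later steep line $e'$, take $f=0$ beyond $e'$, $f=\frac12$ on the other nodes beyond $e$, and $f=1$ elsewhere. Then $\rho E\le c_{e'}/(4(1+\tau_{e'}))$, so $\tau_{e'}\Delta_{e'}\le1/(8\rho)$. For a line $e'\in P$ that is not steep, $\tau_{e'}\Delta_{e'}\le(1-\Delta)/3$. Consequently

$$
\rho(1+Z_P)\le\rho+\frac{\tau u^2}\rho+\max\Big\{\frac{(\rho-u)^2}{3\rho},\ \frac{\rho-u}{8\rho}\Big\}.
$$

Step 4: Conclusion. With the first entry of the maximum, and for fixed $u$ and $\tau$, the right side is a convex function of $\rho\in[u,1]$. At $\rho=u$ it equals $u(1+\tau)\le1$. At $\rho=1$ it equals $\frac43+u\big(u(\tau+\frac13)-\frac23\big)$, which is smaller than $\frac43$ by (13) and $\tau<1$.

With the second entry, the right side is $\rho+\frac18+u(\tau u-\frac18)/\rho$. By (13), $\tau u\le\min\{u,1-u\}$, so $u(\tau u-\frac18)\le\frac3{16}$. For $\frac23<\rho\le1$ we conclude with

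$$\rho+\frac18+\frac3{16\rho}\le\frac{21}{16}<\frac43 .\qquad\blacksquare$$

### 4.3. Existence of an equilibrium

We return to the original bids. We use the following form of the theorem of Debreu [4] and Glicksberg [7]: a game with finitely many players and compact intervals as strategy sets has a pure Nash equilibrium if each payoff is continuous and is quasiconcave in the player's own variable.

**Theorem 4.3.** *Assume $(\mathcal H)$. Suppose that each producer $i$, with $o$ denoting his node, satisfies at least one of the following conditions:*

*a) he has markup bound $3$;*

*b) he has a markup bound $\kappa\in(3,\infty]$ such that $D_o\ge(\frac12+W(\kappa))K_o$;*

*c) inequality (10) holds at every node $w\ne o$ carrying a producer, and also at $w=o$ if the network has a cycle;*

*d) another producer $j$ at $o$ has $\overline B_j=0$ and is dispatched for every bid profile.*

*Then the market has an equilibrium.*

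*Proof.* With a single producer, continuity suffices. Otherwise, let $\Gamma_i$ be the segment joining $(\underline A_i,\underline B_i)$ to $(\overline A_i,\overline B_i)$. We claim that, for any fixed bids of the rivals of $i$:

(i) $\pi_i$ is quasiconcave on $\Gamma_i$;

(ii) every value of $\pi_i$ on the box is attained on $\Gamma_i$.

In case d), the price at $o$ is $a_j$, and $b_i>0$ by $(\mathcal H_3)$. The production $q_i=(a_j-a_i)^+/(2b_i)$ is continuous and nonincreasing in $(a_i,b_i)$. The profit $(a_j-A_i)q_i-B_iq_i^2$ is a concave function of $q_i$. Both claims follow.

In the other cases we smooth the rivals and pass to the limit, a device also used in [10]. Replace the bid of each rival $j$ by the regular offer with derivative

$$(\varphi_j^n)'(q)=a_j\frac{nq}{1+nq}+\Big(2b_j+\frac1n\Big)q,$$

and let $\pi_i^n$ be the resulting profit of $i$.

By Lemma 3.2 and Propositions 2 and 3, $\pi_i^n$ is a quasiconcave function of $\lambda_o$. By Proposition 1, $\lambda_o$ is nondecreasing along $\Gamma_i$ and takes there all the values it takes on the box. So (i) and (ii) hold for $\pi_i^n$.

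By Lemma 3.1, $\pi_i^n(z_n)\to\pi_i(z)$ whenever bids $z_n$ of $i$ converge to $z$. Hence (i) passes to the limit. So does (ii), because $\Gamma_i$ is compact.

By (i), the game restricted to $\prod_i\Gamma_i$ has a pure equilibrium. By (ii), it is an equilibrium of the market. ∎

**Remark 1.** Corollary 1 of [2] is a special case: its two linear producers satisfy a), and all the others satisfy d). In [2, Section 4] one has $b_i=B_i$ and the objective is written $(a_i-A_i)q_i$. This is our profit with the true coefficient $B_i$ replaced by $2B_i$, so that convention is covered as well.

### 4.4. Markets without equilibrium

**Theorem 4.4.** *Let the network have at least two nodes, and let $\kappa\in(3,\infty]$. Suppose that some node $o$ satisfies*

$$\frac12<\frac{D_o}{K_o}<\frac12+W(\kappa),$$

*and that $D_x>0$ at every node $x\ne o$ not adjacent to $o$. Then there is a market with these demands that satisfies $(\mathcal H)$, has markup bound $\kappa$ and has no equilibrium. In this market $b_i=B_i$ is fixed for all $i$, and each node has exactly one linear producer, who is dispatched for every bid profile.*

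*Proof.* Step 1: Choice of parameters. Consider the set

$$\Omega=\{(\theta,\rho,\gamma)\in(0,\infty)^3:\ \theta<1,\ \rho<\ell,\ 1<\gamma<3\rho\theta/2\}.$$

It is nonempty, and it is an open convex polyhedron in logarithmic coordinates. The function

$$\Psi=(1-\theta)^2\big(4\theta((1+\rho)\gamma-1)-2\big)$$

takes the values $0$ and $W(\kappa)$ at the points $(1,\ell,1)$ and $(\theta_*,\ell,3\ell\theta_*/2)$ of $\overline\Omega$. Hence we can fix a point of $\Omega$ at which $\Psi=D_o/K_o-\frac12$. Note that $\theta>2/3$.

Choose a neighbour $v$ of $o$, and put

$$p=\frac{1-\theta}\theta,\qquad m=4K_o\theta(1-\theta)^2,\qquad X=D_v+\frac{k_{ov}}2(4\theta^2-1)>0 .$$

Step 2: The market. Two linear producers have a choice of bids. Producer 1 is at $o$ and bids $a_1\in[1-h,1+h]$. Producer 2 is at $v$ and bids $a_2\in[p-h,p+h]$. Their costs and the small number $h>0$ are chosen below. The remaining producers can only bid their true costs:

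* a quadratic producer at $o$, with supply function $(\gamma-1)m\lambda$;
* a quadratic producer at $v$, with supply function $\frac Xp(\lambda-\frac p2)^+$;
* a linear producer with cost $p$ at every other node.

Set $\lambda_o=a_1$, $\lambda_v=a_2$ and $\lambda_x=p$ elsewhere, and define the outputs of the linear producers by (2). At $(a_1,a_2)=(1,p)$ we find $q_1=\rho\gamma m$ and $q_2=X/2$. The other outputs are positive as well, since each of the remaining nodes either exports to $o$ or has a positive demand and no flows. For small $h$, Lemma 3.1 shows that these smooth formulas give the dispatch for all bids.

Step 3: Derivatives at $(1,p)$. We have

$$\partial_1q_1=-\gamma m,\qquad\partial_{11}q_1=3\theta m,\qquad \partial_2q_1=\partial_1q_2=\frac{4k_{ov}a_1a_2}{(a_1+a_2)^3}>0 .$$

Choose $A_1=1-\rho$. Since $3\rho\theta>2\gamma>2$ and $\rho<1$, the profit $\pi_1=(a_1-A_1)q_1$ satisfies

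$$\partial_1\pi_1=0,\qquad\partial_{11}\pi_1=(3\rho\theta-2\gamma)m>0,\qquad\partial_{12}\pi_1=(1+\rho-3\rho\theta)\,\partial_2q_1<0 .$$

Next, $\partial_2q_2<-X/p$, so $\rho_2:=q_2/(p|\partial_2q_2|)$ lies in $(0,\frac12)$. Differentiating (2) term by term gives $p\,\partial_{22}q_2\le3|\partial_2q_2|$. With $A_2=(1-\rho_2)p$, we obtain

$$\partial_2\pi_2=0,\qquad\partial_{22}\pi_2\le(3\rho_2-2)|\partial_2q_2|<0,\qquad\partial_{12}\pi_2=\big(1+\rho_2(3\theta-2)\big)\,\partial_1q_2>0 .$$

As $\rho<\ell$ and $\rho_2<\frac12$, for small $h$ both producers have markup bound $\kappa$ and bid above their costs.

Step 4: There is no equilibrium for small $h$. Suppose that $(1+\xi,p+\zeta)$ is an equilibrium. Since $\pi_1$ is strictly convex in $a_1$, we have $|\xi|=h$.

On the strategy square, $\partial_2\pi_2=\alpha\xi-\alpha'\zeta+O(h^2)$, with constants $\alpha,\alpha'>0$. The best response of producer 2 therefore satisfies $\xi\zeta\ge\frac12\min\{1,\alpha/\alpha'\}h^2$. Taylor's formula now gives

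$$\pi_1(1+\xi,p+\zeta)-\pi_1(1-\xi,p+\zeta)=2\xi\zeta\,\partial_{12}\pi_1(1,p)+O(h^3)<0 .$$

So producer 1 gains by moving to the other endpoint, a contradiction. ∎

Combining Theorems 4.3 and 4.4, we obtain the following.

**Corollary 1.** *Fix a network with at least two nodes and its loss coefficients, and consider markets satisfying $(\mathcal H)$.*

*a) Every market with markup bound $\kappa$ has an equilibrium, whatever the demands, if and only if $\kappa\le3$.*

*b) Fix $\kappa\in(3,\infty]$ and demands with $D_x>K_x/2$ for all $x$. Every market with markup bound $\kappa$ has an equilibrium if and only if $D_x\ge(\frac12+W(\kappa))K_x$ for all $x$.*

**Remark 2.** For general networks, Corollary 1 b) is an exact criterion only when no node can be supplied entirely by imports. Condition c) of Theorem 4.3 is only claimed to be sufficient. The next section shows that the constant $1/2$ in (10) cannot be increased. We do not know whether it is necessary to double the resistances on cycles.

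## 5. The case of two islands

Consider now the network of [2, Section 4]: a north island and a south island, with demands $D_N$ and $D_S$ not both zero, joined by a line with loss coefficient $L$. We extend (7) by setting $W(\kappa)=0$ for $\kappa\le3$.

**Corollary 2.** *Fix $L$, $D_N$, $D_S$ and $\kappa\in[1,\infty]$. The following statements are equivalent:*

*i) every two islands market that satisfies $(\mathcal H)$ and has markup bound $\kappa$ admits an equilibrium;*

*ii) neither $LD_N$ nor $LD_S$ belongs to the open interval $\big(\frac12,\ \frac12+W(\kappa)\big)$.*

*In particular, under $(\mathcal H)$, an equilibrium exists for all costs and all bid ranges if and only if*

$$LD_N\notin\Big(\frac12,\frac{39}{64}\Big)\qquad\text{and}\qquad LD_S\notin\Big(\frac12,\frac{39}{64}\Big).$$

*Proof.* For $\kappa\le3$ the interval is empty, and i) follows from Theorem 4.3 a).

Let $\kappa>3$ and assume ii). A producer of the north island satisfies condition c) of Theorem 4.3 if $LD_N\le\frac12$, and condition b) if $LD_N\ge\frac12+W(\kappa)$. The same holds in the south, so i) follows.

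Conversely, if ii) fails, then Theorem 4.4 applies, because the two islands are adjacent. Hence i) fails. ∎

**Remark 3.** On two islands, the markets constructed in Theorem 4.4 satisfy all the hypotheses of [2, Corollary 1], except that the factor $3$ is replaced by $\kappa$ for one producer. That factor is therefore optimal even in the original setting. It is needed, however, only when $LD_N$ or $LD_S$ lies strictly between $1/2$ and $39/64$.

## REFERENCES

[1] D. Aussel, M. Červinka and M. Marechal, Deregulated electricity markets with thermal losses and production bounds: models and optimality conditions, RAIRO Oper. Res., 50 (2016), 19–38.

[2] D. Aussel, R. Correa and M. Marechal, Electricity spot market with transmission losses, J. Ind. Manag. Optim., 9 (2013), 275–290.

[3] L. Brotcorne, G. Guillot, A. Jofré and B. Vera, Strategic pricing in electricity markets with pollution constraints, arXiv:2609.19968, 2026.

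[4] G. Debreu, A social equilibrium existence theorem, Proc. Natl. Acad. Sci. USA, 38 (1952), 886–893.

[5] A. Downward, G. Zakeri and A. B. Philpott, On Cournot equilibria in electricity transmission networks, Oper. Res., 58 (2010), 1194–1209.

[6] J. F. Escobar and A. Jofré, Monopolistic competition in electricity networks with resistance losses, Econom. Theory, 44 (2010), 101–121.

[7] I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, Proc. Amer. Math. Soc., 3 (1952), 170–174.

[8] R. Henrion, J. Outrata and T. Surowiec, Analysis of M-stationary points to an EPEC modeling oligopolistic competition in an electricity spot market, ESAIM Control Optim. Calc. Var., 18 (2012), 295–317.

[9] X. Hu and D. Ralph, Using EPECs to model bilevel games in restructured electricity markets with locational prices, Oper. Res., 55 (2007), 809–827.

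[10] R. Johari, S. Mannor and J. N. Tsitsiklis, Efficiency loss in a network resource allocation game: the case of elastic supply, arXiv:cs/0506054, 2005.

[11] P. D. Klemperer and M. A. Meyer, Supply function equilibria in oligopoly under uncertainty, Econometrica, 57 (1989), 1243–1277.

[12] W. Lin and E. Bitar, A structural characterization of market power in electric power networks, arXiv:1709.09302, 2017.

[13] R. Lyons and Y. Peres, "Probability on Trees and Networks," Cambridge University Press, 2016.

[14] W. Tang and R. Jain, A Nash equilibrium need not exist in the locational marginal pricing mechanism, arXiv:1310.4282, 2013.
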